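# Global Convergence of Single-Sample Meta-Gradient Descent for Learning a Preconditioner

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-gradient methods tune the step sizes of an online learner by gradient descent on its long-run loss. This loss is non-convex, and existing analyses reach only local optima or stationary points. We study the problem for which these methods were designed: linear regression with a drifting target, observed along one trajectory. The features may be arbitrarily correlated and unbounded, and we assume only fourth moments. We prove that meta-gradient descent with simple safeguards, applied to a full preconditioner of the normalized gradient step, converges to the global optimum at the rate $\mathcal O(1/T)$. This rate cannot be improved. The limit is optimal among all rules that correct the weights by the prediction error times a function of the current features, and the regret against the best such rule is $\mathcal O(\log T)$. In contrast, with one step size per weight the loss has spurious valleys and is NP-hard to minimize. Our analysis reads the preconditioner as a feedback gain and adapts a framework developed for single-sample actor-critic on the linear quadratic regulator.

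## 1 Introduction

A learner that tracks a changing target must keep its step sizes away from zero. Their best values depend on the drift, the noise and the feature distribution, which are usually unknown. Meta-gradient methods learn them from the same stream as the weights. They maintain a trace of how the weights depend on the step sizes, and use it to differentiate each new loss. The idea underlies adaptive step-size filters (Benveniste, Métivier, and Priouret 1990), the IDBD and K1 algorithms (Sutton 1992a,b), and many later methods surveyed by Sutton (2022).

Whether these methods find the *best* step sizes has remained unclear. Kushner and Yang (1995) showed that a scalar step size asymptotically follows the gradient flow of the steady-state error. Massé and Ollivier (2020) proved convergence of the general scheme, known as real-time recurrent learning, from a start near a local optimum. Chen and Hazan (2023) identify non-convexity as the reason global guarantees are missing, and replace the meta-gradient by a convex relaxation. We ask about the original method: *can meta-gradient descent, with one sample per update, find a globally optimal learning rule for a general feature distribution?*

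We answer this question for drifting linear regression. The answer is yes for a full preconditioner and no for a diagonal one.

| Reference | Learned parameter | Method | Guarantee | Optimality |
|---|---|---|---|---|
| Kushner and Yang (1995) | Scalar | Meta-gradient | Asymptotic | Local |
| Massé and Ollivier (2020) | General | Meta-gradient | Asymptotic, nearby start | Local |
| Chen and Hazan (2023) | Matrices | Convex relaxation | $\tilde{\mathcal O}(\sqrt T)$ regret | Global |
| This paper | Matrix | Meta-gradient | $\mathcal O(1/T)$ gap, $\mathcal O(\log T)$ regret | Global |

*Table 1: Guarantees for optimizing the long-run loss of a learning rule. The data models differ. In particular, Chen and Hazan allow adversarial losses and use another comparator.*

Our starting point is the analysis of single-sample actor-critic for the linear quadratic regulator (LQR) by Chen, Duan, Liang, and Zhao (2023). Their argument does not need an accurate critic at any given step. It charges the lag of the critic to the movement of the actor, bounds the natural gradient through almost smoothness, and obtains global optimality from gradient domination. We show that meta-gradient descent has the same structure. The weight error is the state, the preconditioner is the actor, and the trace is the critic.

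### 1.1 Main Contribution

- We prove that the long-run loss is gradient dominated on compact subsets of the positive definite cone. Its only stationary point is optimal among all gain rules, including nonlinear ones (Proposition 2 and Theorem 4).

- We prove an $\mathcal O(1/T)$ last-iterate rate and $\mathcal O(\log T)$ regret, with constants polynomial in the problem parameters (Theorem 5). The rate is optimal in $T$ (Proposition 6). To our knowledge, this is the first global convergence rate for online meta-gradient descent on the long-run loss of a matrix preconditioner.

- We prove that optimizing per-weight step sizes is NP-hard, and that descent methods can be trapped already in two dimensions (Theorem 7). Thus the larger parameterization is the tractable one.

- We extend the framework of Chen et al. (2023) to a gain that is nonlinear in both its parameter and the data. Their analysis assumes stable iterates and stationary samples. We prove stability and work on a single trajectory.

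### 1.2 Related Work

**Meta-gradient methods.** The trace recursion is that of Williams and Zipser (1989). Tadić (2009) gives rates of convergence to stationary points for related recursive algorithms. Wang et al. (2021) analyze the tuning of a scalar step size on quadratic objectives. Online scaling methods (Gao et al. 2024; Zhang et al. 2026; Zhou et al. 2026) learn preconditioners from a surrogate that measures the progress of one step. Our objective includes the effect of an update on all later predictions.

**Policy optimization for control and filtering.** Almost smoothness and gradient domination for LQR are due to Fazel et al. (2018). Gravell, Mohajerin Esfahani, and Summers (2021) extended them to multiplicative noise. Talebi, Taghvaei, and Mesbahi (2023) and Li and Ni (2023) learn Kalman gains by gradient methods, with a non-random observation matrix and batches of trajectories. Bhandari and Russo (2024) explain such results by closure of the policy class under policy improvement, a principle that we also use.

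**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. Gradients are taken in the space $\mathbb S^d$ of symmetric matrices. We write $V_1,\dots,V_n$ for its standard orthonormal basis and $\partial_V$ for the derivative in direction $V$. The condition number of $K\succ0$ is $\kappa_K$.

## 2 Preliminaries

### 2.1 The Tracking Problem

The learner observes pairs $(x_t,y_t)\in\mathbb R^d\times\mathbb R$ generated by
$$y_t=x_t^\top\theta_t^*+\nu_t,\qquad \theta^*_{t+1}=\theta_t^*+w_t .$$
The sequences $(x_t)$, $(\nu_t)$ and $(w_t)$ are i.i.d., mutually independent, and have finite fourth moments. The last two have mean zero. Their laws are unknown, and
$$H=\mathbb E[xx^\top]\succ0,\qquad \sigma^2=\mathbb E[\nu^2]>0,\qquad W=\mathbb E[ww^\top]\succ0 .$$

A *gain rule* is a measurable map $G:\mathbb R^d\to\mathbb R^d$. It defines the learner
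$$\delta_t=y_t-x_t^\top\theta_t,\qquad \theta_{t+1}=\theta_t+G(x_t)\delta_t .$$
This covers stochastic gradient descent with any fixed step sizes or preconditioner, and any normalization or clipping of the features.

We often suppress the argument $x$. With $A=I-Gx^\top$, the error $e_t=\theta^*_t-\theta_t$ follows the closed-loop system
$$e_{t+1}=Ae_t-G\nu_t+w_t. \tag{1}$$
Let $\mathcal T_G(X)=\mathbb E[AXA^\top]$, with adjoint $\mathcal T_G^*(X)=\mathbb E[A^\top XA]$. We call $G$ *stabilizing* if $\mathbb E[\|G\|^2(1+\|x\|^2)]<\infty$ and $\mathcal T_G$ has spectral radius below one on $\mathbb S^d$. In that case the Lyapunov equations
$$\Sigma_G=\mathcal T_G(\Sigma_G)+\sigma^2\mathbb E[GG^\top]+W,\qquad P_G=H+\mathcal T_G^*(P_G) \tag{2}$$
have unique solutions, and $\Sigma_G\succeq W$ and $P_G\succeq H$. The long-run excess loss is
$$J(G):=\lim_{t\to\infty}\mathbb E[\delta_t^2]-\sigma^2=\mathrm{Tr}(H\Sigma_G)=\mathrm{Tr}\big(P_G(W+\sigma^2\mathbb E[GG^\top])\big). \tag{3}$$

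Define
$$s_G(x)=\sigma^2+x^\top\Sigma_Gx,\qquad E_G(x)=s_G(x)G(x)-\Sigma_Gx .$$
The next lemma is the dual of the LQR cost difference identity.

**Lemma 1 (Almost smoothness).** *Let $G$ and $G'=G+D$ be stabilizing. Then*
$$\Sigma_{G'}-\Sigma_G=\sum_{k\ge0}\mathcal T_{G'}^k\Big(\mathbb E\big[DE_G^\top+E_GD^\top+s_GDD^\top\big]\Big), \tag{4}$$
$$J(G')-J(G)=\mathbb E\big[2D^\top P_{G'}E_G+s_GD^\top P_{G'}D\big]. \tag{5}$$

### 2.2 The Preconditioner as a Policy

For $K\succ0$ we use the normalized gradient step
$$G_K(x)=\frac{Kx}{1+q},\qquad q=x^\top Kx .$$
It is also called the implicit step (Kulis and Bartlett 2010), because $\theta_{t+1}$ minimizes $(y_t-x_t^\top\theta)^2+(\theta-\theta_t)^\top K^{-1}(\theta-\theta_t)$. For diagonal $K$ it is the base learner of K1. We abbreviate $J(G_K)$ to $J(K)$, and likewise for the other quantities. We also set
$$K^+=\Sigma_K/\sigma^2,\qquad \Delta_K=K^+-K .$$

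**Proposition 2.** *Every $K\succ0$ is stabilizing. Moreover, $E_K=-\sigma^2A\Delta_Kx$, and for all $V\in\mathbb S^d$,*
$$\langle\nabla J(K),V\rangle=-2\sigma^2\,\mathbb E\Big[\frac{(AVx)^\top P_K(A\Delta_Kx)}{1+q}\Big]. \tag{6}$$
*There is exactly one stationary point $K^*\succ0$. It satisfies $\Delta_{K^*}=0$, and $J^*:=J(K^*)\le J(G)$ for every stabilizing gain rule $G$.*

By (6), the gradient is a positive definite operator applied to $-\Delta_K$. Hence $-\Delta_K$ acts as a natural gradient. The equation $\Delta_K=0$ is a modified Riccati equation of the type in Sinopoli et al. (2004), and $K\mapsto K^+$ is the analogue of the policy iteration of Hewer (1971).

## 3 Single-Sample Meta-Gradient Descent

For fixed $K$, let $z_t^j=\partial_{V_j}\theta_t$. Since $\partial_VG_K=AVx/(1+q)$, differentiating the weight update gives
$$z^j_{t+1}=A\Big(z_t^j+\frac{\delta_tV_jx_t}{1+q}\Big),\qquad \partial_{V_j}(\delta_t^2)=-2\delta_tx_t^\top z_t^j .$$
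Meta-gradient descent runs this recursion while $K$ changes, so the trace always lags behind the preconditioner.

We add three safeguards.

- The step is clipped by $\mathrm{clip}_\varepsilon$, the projection onto the Frobenius ball of radius $\varepsilon$.
- A weight decay $\varrho(\mathrm{Tr}K)$ acts on large $K$, where $\varrho(0)=0$ and $\varrho'(s)=\lambda\min\{1,(s-r)_+\}$.
- The preconditioner restarts at $I$ when it leaves $\mathcal K=\{K\succeq aI:\mathrm{Tr}K\le b\}$. Restarts are a standard device in stochastic approximation (Andrieu, Moulines, and Priouret 2005).

**Algorithm 1: Single-Sample Meta-Gradient Descent**

**Input:** any $K_0\in\mathcal K$ and step sizes $\alpha_t$. Set $\theta_0=0$ and $z_0^j=0$. For $t=0,1,2,\dots$:

1. Observe $(x_t,y_t)$. Set $\delta_t=y_t-x_t^\top\theta_t$, $q_t=x_t^\top K_tx_t$ and $G_t=K_tx_t/(1+q_t)$.
2. Weight update: $\theta_{t+1}=\theta_t+G_t\delta_t$.
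3. Trace update: $z^j_{t+1}=(I-G_tx_t^\top)\big(z_t^j+\delta_tV_jx_t/(1+q_t)\big)$ for all $j$.
4. Meta-gradient: $g_t=-2\delta_t\sum_j(x_t^\top z_t^j)V_j+\varrho'(\mathrm{Tr}K_t)I$.
5. Preconditioner update: let $\tilde K_t=K_t-\mathrm{clip}_\varepsilon(\alpha_tg_t)$. Set $K_{t+1}=\tilde K_t$ if $\tilde K_t\in\mathcal K$, and $K_{t+1}=I$ otherwise.

Each iteration uses one sample and $\mathcal O(d^3)$ operations. The algorithm does not estimate $H$, $W$ or $\sigma^2$.

## 4 Main Theory

**Assumption 3.** *The learner knows a number $L\ge\max\{d,2\}$ such that $H,W\succeq I/L$ and $\sigma^2\ge1/L$, and such that $\mathbb E\|x\|^4$, $\mathbb E\nu^4$, $\mathbb E\|w\|^4$ and $\|\theta_0^*\|^4$ are at most $L$.*

Every problem of Section 2.1 satisfies these bounds for some $L$. We set
$$U=6L^4,\qquad a=\frac1{2L(U+1)},\qquad r=2L^2U,\qquad \lambda=\frac1{16L^{12}U^3},$$
$$b=r+1+\frac{U+1}{\lambda},\qquad \gamma=\frac a{2L(1+2L^2b)},\qquad \varepsilon=\frac{a\gamma}8 .$$
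Throughout, $C$ denotes a positive quantity bounded by a universal polynomial in $L$. Its value may change from line to line. Let $\ell_K=1+2L^2\|K\|$ and $F(K)=J(K)+\varrho(\mathrm{Tr}K)$.

We first describe the landscape.

**Theorem 4 (Gradient domination).** *Suppose that Assumption 3 holds. For every $K\succ0$,*
$$J(K)-J^*\le6L^{12}\kappa_K\ell_K^6\,\|\nabla J(K)\|_F^2 .$$
*Moreover, there is a universal polynomial $C_0=C_0(L)\ge1$ such that $F(K)-J^*\le C_0\|\nabla F(K)\|_F^2$ on $\mathcal K$.*

The second statement shows that the weight decay creates no new stationary point. It leads to our main result.

**Theorem 5 (Global convergence).** *Suppose that Assumption 3 holds. Choose $\alpha_t=c/(t+2)$ with $c\ge2C_0$. For every $K_0\in\mathcal K$ and $T\ge2$, Algorithm 1 satisfies*
$$\mathbb E[J(K_T)]-J^*\le\frac{Cc^2}T,\qquad \sum_{t=0}^{T-1}\mathbb E[\delta_t^2]-T(\sigma^2+J^*)\le Cc^2\log T .$$
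*Over the infinite run, the expected number of restarts and clipped steps is at most $Cc^2$.*

Thus $\mathrm{poly}(L)/\epsilon$ samples give an $\epsilon$-optimal gain rule in expectation. No method has a better dependence on $\epsilon$.

**Proposition 6.** *Let $d=1$ and $L=12$. For any $T\ge1$ and any procedure that maps $T$ samples to a stabilizing gain rule $\hat G$, some instance satisfying Assumption 3 has $\mathbb E[J(\hat G)]-J^*\ge1/(3600T)$.*

The picture changes with one step size per weight. Let $J_{\rm diag}$ be the infimum of $J$ over diagonal $K\succ0$.

**Theorem 7 (Per-weight step sizes).**

*(i) There are an instance with $d=2$, a diagonal $K_0\succ0$ and an $\epsilon>0$ with the following property. Every continuous path of diagonal positive definite matrices that starts at $K_0$ and keeps $J\le J(K_0)+\epsilon$ also keeps $J\ge J_{\rm diag}+\epsilon$.*

*(ii) Given rational $W$ and $\sigma^2$ and a finitely supported rational feature law, it is NP-hard to find a diagonal $K\succ0$ with $J(K)\le J_{\rm diag}+\epsilon$. This holds even when $L$ and $1/\epsilon$ are polynomial in $d$.*

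**Proof Sketch:**

1. *Bound the gap by the natural gradient.* Lemma 1 bounds $J(K)-J^*$ by a multiple of $\|\Delta_K\|_F^2$. Taking $V=\Delta_K$ in (6) bounds $\|\Delta_K\|_F$ by a multiple of $\|\nabla J(K)\|_F$. This step fails for diagonal preconditioners, because $\Delta_K$ need not be diagonal.

2. *Control the trace.* The weight error and the trace contract in a norm that depends on $K_t$. Clipping limits how quickly this norm changes, and a restart never increases it. This gives uniform fourth moments. Differentiating the Bellman equation then expresses the bias of $g_t$ as a one-step difference.

3. *Prove convergence of the preconditioner.* These differences telescope, up to an error proportional to the movement of $K_t$. A restart moves $K_t$ far, but it also lowers $F$ by at least one, which pays for the error. Gradient domination closes the recursion.

## 5 Examples

We illustrate the results with two analytic examples.

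**Example 1.** Let $d=1$ and $x\equiv1$. With $G=K/(1+K)$,
$$J(K)=\frac{\sigma^2G^2+W}{G(2-G)} .$$
As $K\to\infty$, the loss eventually increases to the finite limit $\sigma^2+W$. It is therefore non-convex and has unbounded sublevel sets. This plateau is the reason for the weight decay.

**Example 2.** Let $d=2$ and $W=\begin{bmatrix}1&1/2\\1/2&1\end{bmatrix}$, with little label noise. Most features are standard basis vectors, and a rare one equals $(1,\beta)^\top$ or $(\beta,1)^\top$ for a small $\beta$. For $K=\mathrm{diag}(k_1,k_2)$, the first rare feature favors $k_2/k_1\approx1/(4\beta)$ and the second favors the reciprocal. Equal step sizes serve neither, so the diagonal landscape has two valleys (Appendix A.4). The full landscape still has a single stationary point.

## 6 Conclusion and Discussion

For drifting linear regression, meta-gradient descent on a full preconditioner finds the best gain rule at the optimal rate in $T$. The corresponding problem for per-weight step sizes is NP-hard.

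The result has several limits. We use i.i.d. features, a drift of full rank and the exact trace, so the cheaper approximate traces of IDBD and K1 are not covered. The polynomials in $L$ have high degree and are not optimized. The comparator consists of rules whose gain depends only on the current features. The Kalman filter also uses past features and can have a smaller loss. Finally, our lower bound concerns the learned rule and does not address the regret.

## A Proof of Main Theorems

Assumption 3 gives $\mathrm{Tr}H,\ \mathrm{Tr}W,\ \sigma^2\le\sqrt L$. Since $\mathbb E[\|x\|^2\mathbf 1\{\|x\|^2>2L^2\}]\le1/(2L)$, it also gives
$$\mathbb E\big[xx^\top\mathbf 1\{\|x\|^2\le2L^2\}\big]\succeq I/(2L). \tag{7}$$

### A.1 Gradient Domination

We need three preliminary facts.

**Lemma 8 (Contraction).** *Let $K\succ0$. Then $A^{-1}=I+Kxx^\top$, $A^\top K^{-1}A\preceq K^{-1}$ and $\|A\|^2\le\kappa_K$. The matrix $H_K=K^{-1}-\mathcal T_K^*(K^{-1})$ satisfies*
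$$I/(2L\ell_K)\preceq H_K\preceq2H .$$
*With $\gamma_K=\lambda_{\min}(K)/(2L\ell_K)$, we have $\mathcal T_K^*(K^{-1})\preceq(1-\gamma_K)K^{-1}$ and $\|(\mathcal T_K^*)^k(X)\|\le\kappa_K(1-\gamma_K)^k\|X\|$ for all $X\in\mathbb S^d$.*

**Lemma 9 (Smoothness).** *The maps $K\mapsto G_K,A,\Sigma_K,P_K,J(K)$ are twice continuously differentiable. On $\{a'I\preceq K\preceq b'I\}$, they and their first two derivatives are bounded by a polynomial in $L$, $1/a'$ and $b'$, uniformly in $x$. The same bound holds for $x/(1+q)$ and $xx^\top/(1+q)$.*

**Proposition 10 (Cost bounds).** *We have $J^*\le J(I)\le U$, $\|K^*\|\le L^2U$ and $\|P_{K^*}\|\le LU$. Every $K\succ0$ satisfies $\mathrm{Tr}K^+\le L^2J(K)$. If in addition $K\notin\mathcal K$, then $F(K)\ge F(I)+1$.*

**Proof of Theorem 4:** Write $\Delta=\Delta_K$ and $N=\mathbb E[\|A\Delta x\|^2/(1+q)]$. When $\|x\|^2\le2L^2$, both $1+q$ and $\|A^{-1}\|$ are at most $\ell_K$. Hence (6), (7) and $\sigma^2P_K\succeq I/L^2$ give
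$$-\langle\nabla J(K),\Delta\rangle\ge\frac{2N}{L^2},\qquad N\ge\frac{\|\Delta\|_F^2}{2L\ell_K^3}. \tag{8}$$
In particular, $\|\Delta\|_F\le L^3\ell_K^3\|\nabla J(K)\|_F$.

Let $D=G_{K^*}-G_K$. By (5),
$$J(K)-J^*=-\mathbb E\big[2D^\top P_{K^*}E_K+s_KD^\top P_{K^*}D\big]. \tag{9}$$
Completing the square and using $s_K\ge\sigma^2$, we get
$$J(K)-J^*\le\mathbb E\Big[\frac{E_K^\top P_{K^*}E_K}{s_K}\Big]\le\sigma^2\|P_{K^*}\|\,\mathbb E\|A\Delta x\|^2\le L^2U\kappa_K\|\Delta\|_F^2 . \tag{10}$$
This proves the first statement.

For the second statement, we claim that
$$\varrho'(\mathrm{Tr}K)\,\mathrm{Tr}\Delta\le N/L^2 . \tag{11}$$
We may assume $\mathrm{Tr}K>r$ and $\mathrm{Tr}\Delta>0$, since otherwise the left side is not positive. From $\|Kx\|^2\le\|K\|q$ we get $(1+q)\|G_K\|^2\le\|K\|$. The same inequality for $K^*$ gives $\|G_{K^*}\|^2\le\|K^*\|/4$. Therefore
$$\mathbb E[(1+q)\|D\|^2]\le2\,\mathrm{Tr}K+\tfrac12L^2U(1+\sqrt L\,\mathrm{Tr}K)\le L^3U\,\mathrm{Tr}K .$$
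Dropping the quadratic term in (9) and applying the Cauchy–Schwarz inequality gives
$$(J(K)-J^*)^2\le4\sigma^4\|P_{K^*}\|^2N\,\mathbb E[(1+q)\|D\|^2]\le4L^6U^3N\,\mathrm{Tr}K .$$
On the other hand, $\mathrm{Tr}K^+>\mathrm{Tr}K>2L^2U$, so
$$J(K)-J^*\ge\mathrm{Tr}K^+/L^2-U\ge\mathrm{Tr}K^+/(2L^2).$$
Combining the last two displays,
$$N\ge\frac{(\mathrm{Tr}K^+)^2}{16L^{10}U^3\,\mathrm{Tr}K}\ge\lambda L^2\,\mathrm{Tr}\Delta .$$
This proves (11), because $\varrho'\le\lambda$.

By (8) and (11), $-\langle\nabla F(K),\Delta\rangle\ge N/L^2$. Hence $\|\Delta\|_F\le C\|\nabla F(K)\|_F$ on $\mathcal K$. In view of (10), it remains to show that $\varrho(\mathrm{Tr}K)\le C\|\Delta\|_F^2$ on $\mathcal K$. If $\varrho(\mathrm{Tr}K)>0$, then
$$2L^2U<\mathrm{Tr}K^+-\mathrm{Tr}\Delta\le L^2U+L^2(J(K)-J^*)+\sqrt d\,\|\Delta\|_F .$$
With (10), this forces $\|\Delta\|_F^2\ge1/C$. Since $\varrho(\mathrm{Tr}K)\le\lambda b\le C$, the proof is complete. ∎

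### A.2 Control of the Trace

Let $\mathcal F_t$ be generated by $(x_s,\nu_s,w_s)_{s<t}$. Stack the fast variables into one vector $\xi_t=(e_t,z_t^1,\dots,z_t^n)$. Both $\xi_t$ and $K_t$ are $\mathcal F_t$-measurable.

**Proposition 11 (Moments).** *For all $t$, $\mathbb E\|\xi_t\|^4\le C$ and $\mathbb E\|g_t\|_F^2\le C$.*

We handle the lag of the trace by the Poisson equation method of Benveniste et al. (1990). Here the solution is explicit:
$$u(K,\xi)=\sum_j\big(e^\top(\partial_{V_j}P_K)e-2e^\top P_Kz^j\big)V_j .$$

**Proposition 12 (Lag).** *For all $t$,*
$$e_t^\top He_t=J(K_t)+e_t^\top P_{K_t}e_t-\mathbb E[e_{t+1}^\top P_{K_t}e_{t+1}\mid\mathcal F_t], \tag{12}$$
$$\mathbb E[g_t\mid\mathcal F_t]=\nabla F(K_t)+u(K_t,\xi_t)-\mathbb E[u(K_t,\xi_{t+1})\mid\mathcal F_t]. \tag{13}$$

### A.3 Convergence of the Preconditioner

**Proof of Theorem 5:** Let $\chi_t$ be the indicator of a restart at time $t$, and let $\psi(K,\xi)=\langle\nabla F(K),u(K,\xi)\rangle$. Define
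$$f_t=\mathbb E F(K_t)-J^*\ge0,\quad n_t=\mathbb E\|\nabla F(K_t)\|_F^2,\quad p_t=\mathbb E\chi_t,\quad \Psi_t=\mathbb E\psi(K_t,\xi_t).$$

*Descent inequality.* Both $K_t$ and $\tilde K_t$ lie in the convex set $\{aI/2\preceq K\preceq2bI\}$. By Lemma 9, $\nabla F$ is bounded by $C$ and $C$-Lipschitz there. Clipping does not lengthen a step, and
$$\|\mathrm{clip}_\varepsilon(\alpha_tg_t)-\alpha_tg_t\|_F\le\alpha_t^2\|g_t\|_F^2/\varepsilon .$$
Proposition 10 gives $F(K_{t+1})\le F(\tilde K_t)-\chi_t$. Therefore
$$F(K_{t+1})\le F(K_t)-\alpha_t\langle\nabla F(K_t),g_t\rangle+C\alpha_t^2\|g_t\|_F^2-\chi_t .$$
Taking expectations and using (13) and Proposition 11,
$$f_{t+1}\le f_t-\alpha_tn_t-\alpha_t\big(\Psi_t-\mathbb E\psi(K_t,\xi_{t+1})\big)-p_t+C\alpha_t^2 . \tag{14}$$

*Charging the lag to the movement of $K_t$.* By Lemma 9, $\psi(\cdot,\xi)$ is bounded by $C\|\xi\|^2$ and is $C\|\xi\|^2$-Lipschitz on $\mathcal K$. In particular, $|\Psi_t|\le C$. We also have $\|K_{t+1}-K_t\|_F\le\alpha_t\|g_t\|_F+C\chi_t$. The Cauchy–Schwarz inequality and Proposition 11 then give
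$$\mathbb E\big[\|\xi_{t+1}\|^2\|K_{t+1}-K_t\|_F\big]\le C(\alpha_t+\sqrt{p_t}). \tag{15}$$
By Young's inequality,
$$\alpha_t\big|\mathbb E\psi(K_t,\xi_{t+1})-\Psi_{t+1}\big|\le C\alpha_t^2+p_t/2 .$$
Let $\Phi_t=f_t-\alpha_{t-1}\Psi_t$, where $\alpha_{-1}=c$. Since $0\le\alpha_{t-1}-\alpha_t\le2\alpha_t^2$, inequality (14) yields
$$\Phi_{t+1}+p_t/2\le\Phi_t-\alpha_tn_t+C\alpha_t^2 .$$

*Gradient domination.* Theorem 4 and $c\ge2C_0$ give
$$\alpha_tn_t\ge\frac{2f_t}{t+2}\ge\frac{2\Phi_t}{t+2}-C\alpha_t^2 .$$
Thus
$$\Phi_{t+1}+\frac{p_t}2\le\frac t{t+2}\Phi_t+\frac{Cc^2}{(t+2)^2}.$$
Multiply by $(t+1)(t+2)$ and sum over $t<T$. Using $\Phi_T\ge f_T-Cc/(T+1)$, we obtain for all $T\ge1$
$$T(T+1)f_T+\frac12\sum_{t<T}(t+1)^2p_t\le Cc^2T. \tag{16}$$
Since $J\le F$, the first claim follows.

*Safeguards.* On the block $2^k\le t+1<2^{k+1}$, inequality (16) gives $\sum p_t\le Cc^22^{-k}$. By Cauchy–Schwarz, $\sum\sqrt{p_t}\le Cc$ on the same block. Summing over blocks,
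$$\sum_{t\ge0}p_t\le Cc^2,\qquad \sum_{t<T}\sqrt{p_t}\le Cc\log T .$$
By Markov's inequality, step $t$ is clipped with probability at most $C\alpha_t^2$. These probabilities also sum to at most $Cc^2$.

*Regret.* We have $\mathbb E\delta_t^2=\sigma^2+\mathbb E[e_t^\top He_t]$. Summing (12) gives
$$\sum_{t<T}\mathbb E\delta_t^2-T(\sigma^2+J^*)\le\sum_{t<T}f_t+e_0^\top P_{K_0}e_0+\sum_{t<T}\mathbb E\big[e_{t+1}^\top(P_{K_{t+1}}-P_{K_t})e_{t+1}\big].$$
The first sum is at most $Cc^2\log T$, by (16) and $f_0\le C$. The middle term is at most $C$. By Lemma 9 and (15), the last sum is at most $C\sum_{t<T}(\alpha_t+\sqrt{p_t})\le Cc\log T$. ∎

### A.4 Hardness of Per-Weight Step Sizes

Fix $\epsilon_0=1/200$. For $\beta\in(0,1)$ and $\rho>0$, define
$$S=1+\frac\beta2+\beta^2,\quad \tau_*=\frac{\beta(\beta+1/4)}S,\quad \tau(\rho)=\frac{\beta^2\rho}{1+\beta^2\rho},\quad \varphi(\rho)=1-\Big(\frac{\tau(\rho)}{\tau_*}-1\Big)^2 .$$
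Let $\rho_*$ solve $\tau(\rho_*)=\tau_*$. Then $\varphi$ is bounded and $\varphi\le\varphi(\rho_*)=1$.

**Lemma 13.** *For a sufficiently small rational constant $\beta$, we have $\rho_*>1$ and $\varphi\ge0$ on $(0,\rho_*]$. Moreover, $\varphi(\rho)\le\epsilon_0$ unless $|\log_{\rho_*}\rho-1|\le\epsilon_0$.*

Fix such a $\beta$. Let $\mathsf e_1,\dots,\mathsf e_d$ be the standard basis, and let $\pi$ be a distribution on ordered pairs $(i,j)$ with $i\ne j$. Consider the following instance.

- With probability $1-p$, the feature is a uniformly chosen $\mathsf e_i$.
- With probability $p$, it is $\mathsf e_i+\beta\mathsf e_j$, where $(i,j)\sim\pi$.
- The noises are Gaussian, with $\sigma^2=p^2$, $W_{ii}=1$ and $W_{ij}=1/2$ for $i\neq j$. Also $\theta_0^*=0$.

Assumption 3 holds with $L$ polynomial in $d$ and $1/p$. For $K=\mathrm{diag}(k_1,\dots,k_d)\succ0$, put $\Gamma(K)=\mathbb E_\pi[\varphi(k_j/k_i)]$.

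**Proposition 14.** *There are $c_0\in\mathbb R$, $c_1\ge d/20$ and a rational $p=1/\mathrm{poly}(d)$ such that*
$$\hat\Gamma(K):=\frac{d+pc_0-J(K)}{pc_1}$$
*satisfies $\hat\Gamma(K)\le\Gamma(K)+\epsilon_0/4$ for all diagonal $K\succ0$. If $\min_ik_i\ge1/p$, then also $\hat\Gamma(K)\ge\Gamma(K)-\epsilon_0/4$.*

Rescaling $K$ does not change $\Gamma$. Hence $\sup\hat\Gamma\ge\sup\Gamma-\epsilon_0/4$.

**Proof of Theorem 7:** (i) Take $d=2$, $\pi(1,2)=2/3$ and $\pi(2,1)=1/3$. With $\rho=k_2/k_1$,
$$\Gamma=\tfrac23\varphi(\rho)+\tfrac13\varphi(1/\rho).$$
By Lemma 13, $\Gamma\ge2/3$ at $\rho=\rho_*$ and $\Gamma\ge1/3$ at $\rho=1/\rho_*$. Also $\Gamma\le\epsilon_0$ at $\rho=1$, and $\Gamma\le1/3+\epsilon_0$ for $\rho\le1$.

Let $K_0$ have ratio $1/\rho_*$ and diagonal entries at least $1/p$, and let $\epsilon=pc_1/4$. Along a path as in the statement,
$$\hat\Gamma\ge\tfrac1{12}-\tfrac{\epsilon_0}4>\tfrac{5\epsilon_0}4 ,$$
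so the path never reaches $\rho=1$. It therefore keeps $\hat\Gamma\le1/3+5\epsilon_0/4\le\sup\hat\Gamma-1/4$, which is the claim.

(ii) It is NP-hard to approximate weighted MAX-CUT within any constant ratio above $16/17$ (Håstad 2001). Take a graph on $d$ vertices whose edge weights sum to one. Its maximum cut has weight $\mathrm{OPT}\ge1/2$. Let $\pi$ choose an edge according to its weight and orient it uniformly.

Assigning $k_i\in\{1,\rho_*\}$ according to a maximum cut shows that $2\sup\Gamma\ge\mathrm{OPT}$. Suppose that $J(K)\le J_{\rm diag}+pc_1\epsilon_0/4$. Proposition 14 then gives $\Gamma(K)\ge\sup\Gamma-\epsilon_0$.

Put $h_i=\log_{\rho_*}k_i$, and call an edge *good* if $\big||h_i-h_j|-1\big|\le\epsilon_0$. By Lemma 13,
$$\varphi(k_j/k_i)+\varphi(k_i/k_j)\le\mathbf 1\{\{i,j\}\text{ is good}\}+2\epsilon_0 .$$
The good edges thus have total weight at least
$$2\Gamma(K)-2\epsilon_0\ge\mathrm{OPT}-4\epsilon_0\ge(1-8\epsilon_0)\mathrm{OPT}.$$

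Compute rationals $\hat h_i$ within $\epsilon_0/2$ of $h_i$. For $\omega$ uniform on $[0,1)$, split the vertices by the parity of $\lfloor\hat h_i+\omega\rfloor$. On a good edge, the two integers differ by exactly one with probability at least $1-2\epsilon_0$. The expected cut is therefore at least $(1-10\epsilon_0)\mathrm{OPT}=0.95\,\mathrm{OPT}$. At most $d+1$ different cuts occur as $\omega$ varies, so the best one can be found in polynomial time. Since $0.95>16/17$, the claim follows. ∎

## B Proof of Propositions

**Proof of Proposition 2:** The rule $G_K$ is bounded, so it is stabilizing by Lemma 8. Since $\Sigma_K=\sigma^2(K+\Delta_K)$ and $(1+q)G_K=Kx$,
$$E_K=\sigma^2\big[(1+q+x^\top\Delta_Kx)G_K-Kx-\Delta_Kx\big]=-\sigma^2A\Delta_Kx .$$
By Lemma 9, $G_{K+hV}-G_K=hAVx/(1+q)+\mathcal O(h^2)$ uniformly in $x$, and $P_{K+hV}\to P_K$ as $h\to0$. Dividing (5) by $h$ and letting $h\to0$ proves (6).

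For existence, note that $G_{K^+}=\Sigma_Kx/s_K=G_K-E_K/s_K$. With $D=-E_K/s_K$, the expectation in (4) equals $-\mathbb E[E_KE_K^\top/s_K]\preceq0$. Hence $\Sigma_{K^+}\preceq\Sigma_K$. After the first step, the iterates of $K\mapsto K^+$ are therefore non-increasing and bounded below by $W/\sigma^2$. They converge to some $K^*\succ0$, and $\Delta_{K^*}=0$ by continuity. Then $E_{K^*}=0$, so $K^*$ is stationary, and (5) gives $J(G)\ge J(K^*)$ for every stabilizing $G$.

For uniqueness, let $K$ be stationary. Taking $V=\Delta_K$ in (6) gives $A\Delta_Kx=0$ almost surely. Since $A$ is invertible and $H\succ0$, we get $\Delta_K=0$. Thus $K$ is also optimal. Applying (5) with $G=G_{K^*}$ and $G'=G_K$ shows that the two rules agree almost surely. Hence $\Sigma_K=\Sigma_{K^*}$, and $K=\Sigma_K/\sigma^2=K^*$. ∎

**Proof of Proposition 6:** Take $x\equiv1$, $\theta_0^*=0$, $\nu\sim\mathcal N(0,1)$ and $w\sim\mathcal N(0,W)$. Let $W\in\{1,1+\eta\}$, where $\eta=T^{-1/2}$.

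By (2) and $\Delta_{K^*}=0$, the optimal gain $G^*$ solves $W=G^2/(1-G)$. It is below $3/4$, and $dW/dG\le15$ in that range. The two optimal gains therefore differ by at least $\eta/15$. By (5), $J(G)-J^*\ge(G-G^*)^2$.

The samples are a function of $(\nu_t,w_t)_{t<T}$. Their Kullback–Leibler divergence between the two instances is thus at most $T(\eta-\log(1+\eta))/2\le1/4$. By Pinsker's inequality, the total variation distance is at most $1/2$. Consider the test that selects the instance whose optimal gain is nearer to $\hat G$. On one of the instances it errs with probability at least $1/4$. The expected gap there is at least $(\eta/30)^2/4=1/(3600T)$. ∎

**Proof of Proposition 10:** Taking the inner product of the first equation in (2) with $K^{-1}$ gives
$$\mathrm{Tr}(H_K\Sigma_K)=\mathrm{Tr}(K^{-1}W)+\sigma^2\mathbb E[q/(1+q)^2]. \tag{17}$$
For $K=I$, Lemma 8 yields $\mathrm{Tr}\Sigma_I\le2L(1+2L^2)\cdot\frac54\sqrt L$. Hence
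$$J(I)\le\tfrac52L^2(1+2L^2)\le U .$$
Next, $J(K)\ge\mathrm{Tr}\Sigma_K/L\ge\mathrm{Tr}K^+/L^2$. At $K^*$ this gives $\|K^*\|\le L^2U$. By (3), $J^*\ge\mathrm{Tr}(P_{K^*}W)\ge\|P_{K^*}\|/L$.

Finally, $I\in\mathcal K$ and $\mathrm{Tr}I\le r$, so $F(I)=J(I)\le U$. If $\lambda_{\min}(K)<a$, then (17) and $H_K\preceq2H$ give $J(K)\ge1/(2La)=U+1$. If $\mathrm{Tr}K>b$, then $\varrho(\mathrm{Tr}K)\ge\lambda(b-r-1)=U+1$. ∎

**Proof of Proposition 11:** Define $|v|_K^2=\|K\|\,v^\top K^{-1}v$. For $K\in\mathcal K$ we have $|v|_I=\|v\|\le|v|_K\le C\|v\|$. We claim that for all $v$,
$$|v|_{K_{t+1}}\le(1+\gamma/8)|v|_{K_t}. \tag{18}$$
At a restart, this follows from $|v|_I\le|v|_{K_t}$. Otherwise $\|K_{t+1}-K_t\|\le a\gamma/8$, and both matrices dominate $aI$. Then $K_{t+1}^{-1}\preceq(1+\gamma/8)K_t^{-1}$ and $\|K_{t+1}\|\le(1+\gamma/8)\|K_t\|$, which gives (18).

Let $A_t=I-G_tx_t^\top$, and let $v_t$ be $\mathcal F_t$-measurable. Since $\gamma_{K_t}\ge\gamma$, Lemma 8 gives
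$$|A_tv_t|_{K_t}\le|v_t|_{K_t},\qquad \mathbb E\big[|A_tv_t|_{K_t}^2\mid\mathcal F_t\big]\le(1-\gamma)|v_t|_{K_t}^2 .$$
Together these imply $\mathbb E|A_tv_t|^4_{K_t}\le(1-\gamma)\mathbb E|v_t|_{K_t}^4$.

Now suppose that $v_{t+1}=A_tv_t+\zeta_t$, where $\mathbb E\|v_0\|^4\le C$ and $\mathbb E\|\zeta_t\|^4\le C$. Let $m_t=(\mathbb E|v_t|_{K_t}^4)^{1/4}$. By (18) and Minkowski's inequality,
$$m_{t+1}\le(1+\gamma/8)\big((1-\gamma/4)m_t+C\big)\le(1-\gamma/8)m_t+2C .$$
Since $1/\gamma\le C$, we get $\sup_tm_t\le C$.

Apply this first to $v_t=e_t$, with $\zeta_t=w_t-G_t\nu_t$. Then apply it to $v_t=z_t^j$, with
$$\zeta_t=A_tV_j\Big(\frac{x_tx_t^\top}{1+q_t}e_t+\frac{x_t}{1+q_t}\nu_t\Big).$$
In both cases Lemma 9 bounds the coefficients, so $\mathbb E\|\xi_t\|^4\le C$. Finally, $\|g_t\|_F\le2|\delta_t|\|x_t\|\|\xi_t\|+\lambda\sqrt d$ and $\mathbb E[\delta_t^2\|x_t\|^2\mid\mathcal F_t]\le L(1+\|e_t\|^2)$. This gives the bound on $g_t$. ∎

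**Proof of Proposition 12:** Fix $K$ and $\xi=(e,z^1,\dots,z^n)$. For a fresh sample $(x,\nu,w)$, let $\delta=x^\top e+\nu$ and $e'=e-G_K\delta+w$. By (1), (2) and (3),
$$e^\top He=J(K)+e^\top P_Ke-\mathbb E[e'^\top P_Ke'] .$$
This proves (12).

Replace $(K,e)$ by $(K+hV_j,e-hz^j)$ and differentiate at $h=0$. Lemma 9 justifies differentiating under the expectation. The derivative of $e'$ is
$$-Az^j-\frac{\delta AV_jx}{1+q}=-z'^j,$$
where $z'^j$ is the trace produced by Line 3 of Algorithm 1. Writing $\xi'=(e',z'^1,\dots,z'^n)$, we obtain
$$-2e^\top Hz^j=\big\langle\nabla J(K)+u(K,\xi)-\mathbb E\,u(K,\xi'),\,V_j\big\rangle .$$
The left side equals $\mathbb E[-2\delta x^\top z^j]$. Adding the gradient of the weight decay proves (13). ∎

**Proof of Proposition 14:** In this proof, $\mathcal O(\cdot)$ hides polynomials in $d$, uniformly in $K$, $\pi$ and $p$. We take $p$ below a sufficiently small inverse polynomial in $d$. Write
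$$\Sigma=\Sigma_K,\qquad \bar p=(1-p)/d,\qquad \eta_i=1/(1+k_i),\qquad \eta=\max_i\eta_i .$$
Let $\mathbb E_\pi$ denote the average over the rare features, and define
$$Y=\mathbb E_\pi\big[s_KG_KG_K^\top-G_Kx^\top\Sigma-\Sigma xG_K^\top\big],\qquad Z=\mathrm{Tr}Y+\mathbb E_\pi[x^\top\Sigma x].$$
For $x=\mathsf e_i$ we have $G_K=(1-\eta_i)\mathsf e_i$. For $x=\mathsf e_i+\beta\mathsf e_j$ and $\tau=\tau(k_j/k_i)$, we have
$$G_K=\frac q{1+q}\bar G,\qquad \bar G=(1-\tau)\mathsf e_i+\frac\tau\beta\mathsf e_j,\qquad \frac1{1+q}\le\eta .$$
In particular, $Y$ and $Z$ are $\mathcal O(1+\mathrm{Tr}\Sigma)$.

The entries of the first equation in (2) read
$$\bar p\big[(1-\eta_i^2)\Sigma_{ii}-\sigma^2(1-\eta_i)^2\big]=1+pY_{ii},\qquad \bar p\,(2-\eta_i-\eta_j)\Sigma_{ij}=\tfrac12+pY_{ij}\quad(i\ne j). \tag{19}$$
We have $J(K)=\bar p\,\mathrm{Tr}\Sigma+p\,\mathbb E_\pi[x^\top\Sigma x]$. Summing the diagonal equations therefore gives
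$$J(K)=d+\bar p\sum_i\eta_i^2\Sigma_{ii}+pZ+\mathcal O(p^2). \tag{20}$$
Since $\Sigma_{ii}\ge W_{ii}=1$, the second term is at least $\eta^2/(2d)$.

*Case $\eta\le1/2$.* Summing the diagonal equations in (19) gives
$$\tfrac34\bar p\,\mathrm{Tr}\Sigma\le d+\sigma^2+\mathcal O(p)(1+\mathrm{Tr}\Sigma),$$
so $\mathrm{Tr}\Sigma=\mathcal O(1)$. Then (19) gives $\Sigma=\bar\Sigma+\mathcal O(p+\eta)$, where $\bar\Sigma_{ii}=d$ and $\bar\Sigma_{ij}=d/4$. Consequently,
$$Z=\mathbb E_\pi\big[x^\top\bar\Sigma x\,(1+\|\bar G\|^2)-2\bar G^\top\bar\Sigma x\big]+\mathcal O(p+\eta).$$
For $x=\mathsf e_i+\beta\mathsf e_j$, direct computation gives
$$x^\top\bar\Sigma x=dS,\qquad(\bar\Sigma x)_i=dS(1-\tau_*),\qquad(\bar\Sigma x)_j=dS\tau_*/\beta .$$
The bracket thus equals $dS(1+\beta^{-2})(\tau-\tau_*)^2$ plus a constant. We can write it as $c_0-c_1\varphi(k_j/k_i)$, where $c_0=\mathcal O(1)$ and $c_1=dS(1+\beta^{-2})\tau_*^2\ge d/20$.

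Put $\tilde J(K)=d+p(c_0-c_1\Gamma(K))$. Equation (20) becomes
$$J(K)=\tilde J(K)+\bar p\sum_i\eta_i^2\Sigma_{ii}+\mathcal O(p^2+p\eta).$$
Since $\eta^2/(2d)-\mathcal O(p\eta)\ge-\mathcal O(p^2)$, we get $J(K)\ge\tilde J(K)-\mathcal O(p^2)$. If $\min_ik_i\ge1/p$, then $\eta\le p$, and so $J(K)\le\tilde J(K)+\mathcal O(p^2)$ as well.

*Case $\eta>1/2$.* If $J(K)\le d+1$, then $\mathrm{Tr}\Sigma\le J(K)/\bar p=\mathcal O(1)$, and (20) gives $J(K)\ge d+1/(8d)-\mathcal O(p)$. This lower bound is trivial if $J(K)>d+1$. Since $\tilde J(K)=d+\mathcal O(p)$, we obtain $J(K)\ge\tilde J(K)$.

It remains to choose $p=1/\mathrm{poly}(d)$ so that the $\mathcal O(p^2)$ errors are at most $pc_1\epsilon_0/4$. ∎

## C Proof of Auxiliary Lemmas

**Proof of Lemma 1:** Define
$$\mathcal B_G(X)=\mathcal T_G(X)+\sigma^2\mathbb E[GG^\top]+W=X+W+\mathbb E\big[(\sigma^2+x^\top Xx)GG^\top-Gx^\top X-XxG^\top\big].$$
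Then $\mathcal B_G(\Sigma_G)=\Sigma_G$. Expanding $G'=G+D$ gives
$$M:=\mathcal B_{G'}(\Sigma_G)-\Sigma_G=\mathbb E\big[DE_G^\top+E_GD^\top+s_GDD^\top\big].$$
Hence $\Sigma_{G'}-\Sigma_G=\mathcal T_{G'}(\Sigma_{G'}-\Sigma_G)+M$, and iterating proves (4). Taking the inner product with $H$ and using $P_{G'}=\sum_k(\mathcal T^*_{G'})^k(H)$ proves (5). ∎

**Proof of Lemma 8:** Direct multiplication gives $A(I+Kxx^\top)=I$ and
$$A^\top K^{-1}A=K^{-1}-\frac{2+q}{(1+q)^2}xx^\top\preceq K^{-1}.$$
The latter implies $\|A\|^2\le\kappa_K$. The coefficient of $xx^\top$ lies between $1/(1+q)$ and $2$, so (7) gives the bounds on $H_K$. Since $I\succeq\lambda_{\min}(K)K^{-1}$, we have $H_K\succeq\gamma_KK^{-1}$. Finally, $\mathcal T_K^*$ preserves the semidefinite order, and $\pm X\preceq\|X\|\|K\|K^{-1}$. Applying $\mathcal T_K^*$ repeatedly gives the last claim. ∎

**Proof of Lemma 9:** Let $v=x/(1+q)$ and $M=xx^\top/(1+q)$. Since $q\ge a'\|x\|^2$, we have $\|v\|\le1/(2\sqrt{a'})$ and $\|M\|_F\le1/a'$. Moreover,
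$$G_K=Kv,\qquad A=I-KM,\qquad \partial_Vv=-\langle V,M\rangle v,\qquad \partial_VM=-\langle V,M\rangle M .$$
Thus the derivatives of $G_K$ and $A$ of each fixed order are polynomially bounded, uniformly in $x$. By dominated convergence, the same holds for $\mathcal T_K$ and $\mathbb E[G_KG_K^\top]$.

Lemma 8 gives a polynomial bound on $\mathcal R=(\mathrm{Id}-\mathcal T_K^*)^{-1}$, and hence on its adjoint. The identity $\partial_V\mathcal R=\mathcal R(\partial_V\mathcal T_K^*)\mathcal R$ extends this bound to their derivatives. The claims for $\Sigma_K$, $P_K$ and $J$ now follow from (2) and (3). ∎

**Proof of Lemma 13:** We have $\rho_*=(\beta+1/4)/(\beta(1+\beta/4))$. As $\beta\to0$, it follows that $\rho_*\to\infty$ and $\beta^2\rho_*\to0$. Choose $\beta$ so that $\beta^2\rho_*\le1/2$ and $\rho_*^{\epsilon_0}\ge4/\epsilon_0$. Write $\varphi=\zeta(2-\zeta)$, where
$$\zeta=\frac{\tau(\rho)}{\tau_*}=\frac\rho{\rho_*}\cdot\frac{1+\beta^2\rho_*}{1+\beta^2\rho}$$
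is increasing in $\rho$.

If $\rho\le\rho_*$, then $\zeta\le1$, so $\varphi\ge0$. If $\rho\le\rho_*^{1-\epsilon_0}$, then $\varphi\le2\zeta\le4\rho/\rho_*\le\epsilon_0$. If $\rho\ge\rho_*^{1+\epsilon_0}$, then $\rho\ge4\rho_*$, so $\zeta\ge2$ and $\varphi\le0$. ∎
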